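# Removing the Noise from Finite-Confidence Pure Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

In pure exploration, $K$ unknown distributions are sampled until a question about their means can be answered with risk at most $\delta$. As $\delta\to0$, the optimal number of samples is given by a characteristic time, which Track-and-Stop and Sticky Track-and-Stop attain. At a fixed $\delta$, the general upper and lower bounds differ by factors polynomial in $K$.

We show that every sampling algorithm can be simulated *exactly*, on all instances at once, by a randomized decision tree that reads the means without noise. If each mean is confined to an interval of length $\Delta$, one read replaces order $1/(\Delta^2\log K)$ samples. The only other cost comes from the entropy of the answer, and it is unavoidable when many answers are correct. For problems whose gaps have a single scale, this determines the finite-confidence sample complexity up to logarithmic factors and that entropy term. For Gaussian arms with arbitrary bounded means, we prove an equivalence with exponent $3/2$ and show that this exponent is optimal. As a by-product, randomized query complexity composes up to one logarithmic factor for all partial Boolean functions.

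## 1 Introduction

A pure exploration problem consists of $K$ arms, a known set $\mathcal M$ of possible mean vectors, and a set $i^\star(\mu)\subseteq\mathcal I$ of correct answers for each $\mu\in\mathcal M$. An algorithm samples arms adaptively, stops, and must return a correct answer with probability at least $1-\delta$.

For $\delta\to0$, the optimal expected stopping time is asymptotic to $T^\star(\mu)\log(1/\delta)$. Track-and-Stop attains it when the answer is unique (Garivier & Kaufmann, 2016), and Sticky Track-and-Stop attains it in general (Degenne & Koolen, 2019). Poiani et al. (2025a) proved finite-confidence bounds for both algorithms, with remainders polynomial in $K$ and $T^\star(\mu)$. They ask for a finite-confidence theory of general problems in which the dependence on $K$ is also tight.

The characteristic time cannot provide this theory. It measures the cost of verifying an answer, while at moderate $\delta$ the search for the answer can cost $K$ times more (Simchowitz et al., 2017; Chen et al., 2017). Search is what decision-tree complexity measures. If $R$ noiseless reads of the means solve a problem with gaps $\Delta$, then about $R/\Delta^2$ samples solve it too. The converse is the difficult direction, because an algorithm may spread its samples thinly over many arms and adapt to the weak evidence it collects. This leads to our question:

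> *Can a sampling algorithm do much better than estimating, one at a time, the means that a decision tree would read?*

We answer it with two results.

1. **An exact simulation (Theorem 1).** When the gaps have one scale and the answer is unique, sampling gains at most a factor $O(\log K)$. The optimal sample complexity is therefore $R/\Delta^2$ up to logarithms, for every structure $\mathcal M$. With multiple answers, an additive entropy term appears, and it is needed.
2. **A sharp exponent for arbitrary gaps (Theorem 2).** At constant risk, with few answers, a problem solvable with $n$ samples is solvable from per-arm confidence intervals at cost $\widetilde O(n^{3/2})$. The exponent cannot be improved, even with two answers.

Theorem 1 turns noiseless lower bounds into bandit lower bounds. For example, learning an $\epsilon$-Nash equilibrium of an $N\times N$ game requires $N^{2-o(1)}/\epsilon^2$ samples. It also implies $\mathrm R(f\circ g)=\Omega(\mathrm R(f)\mathrm R(g)/\log 2K)$ for all partial Boolean functions $f$ and $g$, where $f$ has $K$ inputs.

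### 1.1 Related Work

**Finite-Confidence Bounds.** The asymptotic theory now covers infinite answer sets (Poiani et al., 2025b) and general models (Degenne & Serré, 2026). Sharp finite-confidence results concern particular tasks, such as best-arm identification (Aronow et al., 2026) and 1-identification (Li & Cheung, 2026). For general single-answer problems, the bounds of Chen et al. (2017) differ by factors polynomial in $K$. They also observed, for testing a ball, that sampling a few random arms deeply beats uniform sampling. Theorem 1 can be read as a general form of that observation. Bounds based on the decision-estimation coefficient (Foster et al., 2023) leave a factor $\log|\mathcal M|$, which can be linear in $K$.

**Noisy Decision Trees.** Computing with noisy queries goes back at least to Feige et al. (1994). The closest work is Ben-David & Blais (2020). They introduced the measure $\mathrm{noisyR}$, which is essentially our problem with two possible means per arm and two answers. They showed that $\mathrm R(f)/\mathrm{noisyR}(f)$ can be as large as a power of $\log K$, leaving open whether it can be much larger.

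Gavinsky et al. (2019) proved $\mathrm R(f\circ g)=\Omega(\mathrm R(f)\sqrt{\mathrm R(g)})$ and showed that this is tight when $f$ is a relation. In bandit terms, their bound scales as $R/\Delta$. Chakraborty et al. (2023) proved full composition when $\mathrm R(f)=\Theta(K)$. For non-adaptive sampling, weak observations can be compared with erasures through strong data-processing inequalities (Polyanskiy & Wu, 2017). We know of no earlier comparison for adaptive algorithms that loses only a logarithm.

## 2 Background

We use the setting of Poiani et al. (2025a). The arms belong to a $\sigma^2$-sub-Gaussian one-parameter exponential family, with densities $f_\theta$ indexed by the mean. The variance is at least $v>0$ on an interval containing all possible means. The answer set $\mathcal I$ is finite.

An algorithm may be randomized. It stops at an almost surely finite time $\tau$, after $N_k(\tau)$ samples of arm $k$, and returns $\hat\imath$. It is *$\delta$-correct* if $\mathbb P_\mu(\hat\imath\notin i^\star(\mu))\le\delta$ for all $\mu\in\mathcal M$. We write $V_\delta$ for the infimum of $\sup_\mu\mathbb E_\mu[\tau]$ over $\delta$-correct algorithms.

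**Decision Trees.** A decision tree adaptively chooses arms, reads their means exactly, and returns an answer. It never reads an arm twice. A randomized tree is a distribution over such trees. We write $Q$ for the number of reads, and $R_\delta$ for the infimum of $\sup_\mu\mathbb E_\mu[Q]$ over $\delta$-correct randomized trees.

**The Strength of a Sample.** For finite $\mathcal M$, let
$$\eta_k=\int\Big(\sqrt{\max_{\mu\in\mathcal M}f_{\mu_k}}-\sqrt{\min_{\mu\in\mathcal M}f_{\mu_k}}\Big)^2 .$$
If the possible means of arm $k$ lie in an interval of length $\ell_k$, then
$$\eta_k\le \ell_k^2/(4v).\tag{1}$$
Indeed, the difference of square roots is at most the integral of $|\partial_\theta\sqrt{f_\theta}|$ over that interval. Since $\|\partial_\theta\sqrt{f_\theta}\|_2^2=1/(4\operatorname{Var}_\theta)$, Minkowski's inequality gives (1).

**Additional Notation.** Logarithms are natural, and $\operatorname{Ent}_\mu(\hat\imath)\le\log|\mathcal I|$ is the Shannon entropy of the answer under $\mu$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

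## 3 Removing the Noise at a Single Scale

**Theorem 1 (Exact Simulation).** *Let $\mathcal M$ be finite, and consider any algorithm with $\mathbb E_\mu[\tau]<\infty$ for all $\mu\in\mathcal M$. For every $\Lambda\ge2\log(2K)$ there is a randomized decision tree such that, for every $\mu\in\mathcal M$, its answer has the same distribution as $\hat\imath$, and*
$$\mathbb E_\mu[Q]\le 82\,\Lambda\sum_{k=1}^K\eta_k\,\mathbb E_\mu[N_k(\tau)]+\frac{2\,(\operatorname{Ent}_\mu(\hat\imath)+1)}{\Lambda}.$$

One tree serves all instances, the risk is preserved exactly, and the bound does not involve $|\mathcal M|$. Finiteness is no restriction for lower bounds, since an algorithm that is correct on a model is correct on each of its finite subsets.

The theorem has a converse under the following assumption.

**Assumption 1 (Single Scale).** There are $\Delta>0$ and $\kappa\ge1$ such that any two distinct possible means of the same arm are at distance between $\Delta$ and $\kappa\Delta$.

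**Corollary 1 (Finite-Confidence Complexity).** *Suppose that Assumption 1 holds.*

*(a) Every $\delta$-correct algorithm with finite expected stopping times gives a $\delta$-correct tree such that, for all $\mu$,*
$$\mathbb E_\mu[Q]\le\frac{41\kappa^2\Delta^2\log(2K)}{v}\,\mathbb E_\mu[\tau]+\frac{\log|\mathcal I|+1}{\log(2K)}.$$

*(b) Every $\delta$-correct tree gives a $2\delta$-correct algorithm such that, for all $\mu$,*
$$\mathbb E_\mu[\tau]\le2\big\lceil8\sigma^2\Delta^{-2}\log(2K/\delta)\big\rceil\,\mathbb E_\mu[Q].$$

*(c) If $i^\star$ is single-valued and $\delta\le1/3$, then, whatever the size of $\mathcal I$,*
$$V_\delta=\Omega\Big(\frac{v\,R_\delta}{\kappa^2\Delta^2\log(2K)}\Big).$$

Parts (a) and (b) compare whole profiles $\mu\mapsto\mathbb E_\mu[\tau]$, so they also capture trade-offs between instances. For single-answer problems, majority voting gives $R_{\delta/2}=O(R_\delta)$. If $\Delta\le\sigma$ and both $\kappa$ and $\sigma^2/v$ are bounded, we obtain
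$$\frac{\sigma^2R_\delta}{\Delta^2\log(2K)}\ \lesssim\ V_\delta\ \lesssim\ \frac{\sigma^2R_\delta}{\Delta^2}\log\frac{2K}{\delta}.$$

For an example, consider the value of a complete binary minimax tree of even depth, whose $K$ leaves are unit-variance Gaussian arms with means in $\{0,\Delta\}$. Every instance has a certificate of $\sqrt K$ leaves, so $T^\star(\mu)\le2\sqrt K/\Delta^2$. At constant risk, however, $R_\delta=\Theta(K^{0.753\ldots})$ (Saks & Wigderson, 1986; Santha, 1995). The true complexity is thus $K^{0.753\ldots}/\Delta^2$ up to logarithms.

**Proof Sketch.** By duality, it suffices to compare trees and algorithms under an arbitrary prior and an arbitrary reward for the answer. Let $U(\pi)$ be the value of the noiseless problem at posterior $\pi$, where a read has price $\Lambda$ and every maximum in the Bellman equation is replaced by a log-sum-exp. Since $\Lambda\ge2\log(2K)$, this smoothing is worth at most half the price of each read.

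Learning one mean increases $U$ by at most $\Lambda$ on average, because the tree could have paid to read it. The main step, Lemma 2, turns this bound on a finite difference into the bound $14\Lambda^2$ on a second derivative. Hence one sample of arm $k$ increases $U$ by $O(\Lambda^2\eta_k)$ on average. Summing along the run of the algorithm and dividing by $\Lambda$ gives the theorem. Full proofs are in Appendices A and B.

**The proof idea.** The unsmoothed value has kinks, at which a sample can be worth order $\Delta$ instead of $\Delta^2$. Smoothing a Bellman equation by log-sum-exp is standard (Ziebart et al., 2010). Each level of the recursion adds curvature, so a direct bound grows with the depth of the tree. Our contribution is an invariant that charges the added curvature to the value of learning the mean. That value never exceeds $\Lambda$, so the bound is independent of the depth.

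**Multiple answers.** The entropy term is needed, as an example of Gavinsky et al. (2019) shows. Take unit-variance Gaussian arms and $\mathcal M=\{\pm\Delta\}^K$, with $K$ large and $\Delta\le K^{-1/2}$. Call $a\in\{\pm1\}^K$ correct if $\langle a,\mu\rangle\ge2\Delta\sqrt K$.

Spreading $O(\Delta^{-2})$ samples evenly and returning the empirical signs is $0.1$-correct. Under the uniform prior, a tree that stops within $\sqrt K$ reads is right with conditional probability at most $1/2$, so $R_{0.1}=\Omega(\sqrt K)$. Theorem 1 with $\Lambda=\sqrt K$ gives the matching bound $O(\sqrt K)$.

**Two consequences.** The first shows that uniform sampling, which uses $O(N^2\epsilon^{-2}\log N)$ samples, is nearly optimal for learning equilibria.

**Corollary 2 (Nash Equilibria).** *There is $\epsilon_1>0$ such that the following holds for all $\epsilon\le\epsilon_1$. Consider $N\times N$ bimatrix games with payoffs in $[0,1]$, whose entries are observed with standard Gaussian noise. Every $0.1$-correct algorithm for finding an $\epsilon$-Nash equilibrium needs $N^{2-o(1)}/\epsilon^2$ expected samples on some game. The $o(1)$ does not depend on $\epsilon$.*

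For the second, let $\mathrm R(f)$ be the randomized query complexity of $f$ at error $1/3$. In the noisy model, a query chooses a bit and a bias $\gamma\in[0,1]$, pays $\gamma^2$, and sees the bit correctly with probability $(1+\gamma)/2$. The least worst-case expected cost at error $1/3$ is $\mathrm{noisyR}(f)$.

**Corollary 3 (Composition).** *For all partial Boolean functions $f$ and $g$, where $f$ has $K$ inputs,*
$$\mathrm R(f)=O\big(\mathrm{noisyR}(f)\log 2K\big)\qquad\text{and}\qquad \mathrm R(f\circ g)=\Omega\Big(\frac{\mathrm R(f)\,\mathrm R(g)}{\log 2K}\Big).$$

## 4 Removing the Noise at All Scales

We now drop Assumption 1. Let the arms be Gaussian with unit variance, and let $\mathcal M\subseteq[0,1]^K$ be arbitrary. Exact reads are too strong in this setting, so a tree must pay for precision.

A *table* for $\mu$ is any array $(y_{k,j})_{k\in[K],\,j\ge1}$ with $y_{k,j}\in2^{-j}\mathbb Z\cap[0,1]$ and $|y_{k,j}-\mu_k|\le2^{-j}$. An *interval tree* is a randomized tree that reads entries of a table and pays $4^j$ for $y_{k,j}$. It is $\delta$-correct if it errs with probability at most $\delta$ for every $\mu\in\mathcal M$ and every table for $\mu$. This models algorithms that rely only on the validity of per-arm confidence intervals. Let $C_\delta$ be the least budget that some $\delta$-correct interval tree never exceeds.

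**Theorem 2 (The Exponent Is $3/2$).** *Let $\delta<1/4$ and $n=V_\delta+1$.*

*(a)* $V_{2\delta}=O\big(C_\delta\log(2+C_\delta/\delta)\big)$.

*(b)* $C_{4\delta}=O\Big(\delta^{-3}\big[n^{3/2}\log(2K)\log^2(n/\delta)+\sqrt n\,\log(2|\mathcal I|)\big]\Big)$.

*(c) For every large $m$ there is a single-answer problem with $|\mathcal I|=2$ and $K=O(m^8\log m)$ such that $V_{1/m}=O(m\log^2m)$ and $C_{1/3}\ge m^{3/2}$.*

At constant risk, and up to the term in $|\mathcal I|$, the sample complexity of every problem therefore lies between $\widetilde\Omega(C^{2/3})$ and $\widetilde O(C)$, where $C$ is its noiseless complexity. The number of arms enters only through a logarithm. Part (c) shows that interval trees cannot give a near-linear equivalence once several scales interact.

**Proof Sketch.** For (b), we give the entry $y_{k,j}$ the price $\Lambda2^j$, proportional to the square root of its cost. A mean is a sum of increments of size $O(2^{-j})$. By Lemma 2, each increment contributes $O(\Lambda)$ to the square root of the curvature of $U$. We obtain a tree whose reads satisfy $\sum2^j=\widetilde O(n)$. Precision much finer than $n^{-1/2}$ is never needed, so $\sum4^j=\widetilde O(n^{3/2})$.

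For (c), we adapt the approximate index function of Ben-David & Blais (2020). The address is stored in arms with small gaps. Its exponentially large table is replaced by a polynomial-size pointer structure, stored in arms with large gaps. Full proofs are in Appendix C.

## 5 Conclusion

For single-scale problems, finite-confidence sample complexity is randomized decision-tree complexity times $\Delta^{-2}$, up to logarithms and the entropy of the answer. With several scales, the relation is polynomial with sharp exponent $3/2$.

Some questions remain. By Ben-David & Blais (2020), a power of $\log K$ must be lost in Corollary 1(c), but we do not know whether the first power is needed. Our upper and lower bounds differ by a factor that includes $\log(1/\delta)$, so they complement the asymptotic theory and do not recover its constant. Finally, the simulating tree is obtained by duality, and we make no claim that it can be computed efficiently.

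## A The Soft Value of a Decision Tree

Let $\mathcal X$ be a finite set of inputs. There are finitely many *queries*. Each is a function $a$ on $\mathcal X$ with a *price* $c_a$, and we assume
$$\sum_a e^{-c_a/2}\le\tfrac12 .\tag{2}$$
In particular, $c_a>1$. Fix a reward $r:\mathcal X\times\mathcal I\to\mathbb R$ and a probability vector $q$ on $\mathcal I$.

For a nonnegative measure $\pi$ on $\mathcal X$, let $|\pi|$ be its mass and $\pi^{a,y}$ its restriction to $\{a=y\}$. Define
$$W(\pi)=\max_T\sum_x\pi(x)\Big(r(x,T(x))-\tfrac12\,\mathrm{price}_T(x)\Big),$$
where $T$ ranges over the finitely many deterministic trees without repeated queries.

An *action* is either a query or an answer $i$ with $q_i>0$. Given a function $U$ of measures, the values of the actions are
$$U_i(\pi)=\sum_x\pi(x)\,r(x,i)+|\pi|\log q_i,\qquad U_a(\pi)=\sum_yU(\pi^{a,y})-c_a|\pi| .$$

**Lemma 1 (Soft Value).** *There is a function $U$ with $U(0)=0$ such that, for $\pi\neq0$,*
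$$U(\pi)=|\pi|\log\sum_{\text{actions }a}\exp\big(U_a(\pi)/|\pi|\big).\tag{3}$$
*It is convex, positively homogeneous, bounded on probability vectors, and smooth on the measures with any given support. It satisfies $U(\pi)\le W(\pi)+|\pi|\log2$. If $E\subseteq\mathcal X$ is determined by queries of total price at most $c$, then*
$$U(\pi1_E)+U(\pi1_{E^c})\le U(\pi)+c|\pi|\qquad\text{for all }\pi.\tag{4}$$

*Proof.* Start from (3) with only the answers as actions, and then iterate (3) with all actions. The iterates increase. They are homogeneous and convex, since $(t,z)\mapsto t\log\sum_ae^{z_a/t}$ is jointly convex and nondecreasing in $z$.

For a probability vector $\pi$ we have $U_i(\pi)\le W(\pi)+\log q_i$ and $\sum_yW(\pi^{a,y})\le W(\pi)+c_a/2$. If one iterate is at most $W+|\cdot|\log2$, then by (2) the exponential of the next one at $\pi$ is at most
$$e^{W(\pi)}\Big(1+2\sum_{\text{queries }a}e^{-c_a/2}\Big)\le2e^{W(\pi)}.$$
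The first iterate is at most $W$. Hence the iterates converge to a convex, homogeneous solution of (3) with the stated bounds.

Smoothness follows by induction on the size of the support. Let $\rho<1$ be the sum of $e^{-c_a}$ over the queries that are constant on the support. By (3), $(1-\rho)e^{U(\pi)/|\pi|}$ equals the sum over the other actions, and these involve $U$ only on smaller supports.

Finally, $U\ge U_a$ gives $\sum_yU(\pi^{a,y})\le U(\pi)+c_a|\pi|$. Apply this successively to the queries that determine $E$, and merge the resulting pieces by subadditivity. This proves (4). ∎

Fix $E\subseteq\mathcal X$, and write $\pi_1=\pi1_E$ and $\pi_0=\pi1_{E^c}$. For $F=U$ or $F=U_a$, differentiate $F(s\pi_1+t\pi_0)$ at $s=t=1$ and set
$$H^F=\partial_s^2F,\qquad D_1^F=F(\pi_1)-\partial_sF,\qquad D_0^F=F(\pi_0)-\partial_tF .$$
These quantities are homogeneous of degree one in $\pi$. They are nonnegative by convexity and subadditivity, and they vanish if $F$ is linear or if $\pi_0$ or $\pi_1$ is zero. Euler's identity gives $D_0^F+D_1^F=F(\pi_0)+F(\pi_1)-F(\pi)$.

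**Lemma 2 (Curvature).** *If $E$ satisfies (4) with $c\ge1$, then $H^U(\pi)\le14c^2|\pi|$ for all $\pi$.*

*Proof.* Let $g(z)=14cz-2z^2$. For a probability vector $\pi$, define
$$\Phi(F)=H^F-g(D_0^F)-g(D_1^F).$$
We prove $\Phi(U)\le0$ by induction on the size of the support. This suffices, because $D_0^U+D_1^U\le c$ by (4). The claim is trivial if $p=\pi(E)$ is $0$ or $1$, which covers the base case. Assume $0<p<1$. Write $H,D_j$ for the quantities of $U$, and $H_a,D_{j,a}$ for those of $U_a$.

*Step 1: the actions.* For an answer, all three quantities vanish. For a query $a$, the triple $(H_a,D_{0,a},D_{1,a})$ is the average, with weights $|\pi^{a,y}|$, of the triples of $U$ at $\pi^{a,y}/|\pi^{a,y}|$. In particular, $D_{j,a}\in[0,c]$ for every action.

If $a$ is not constant on the support, the induction hypothesis and the concavity of $g$ give $\Phi(U_a)\le0$. If it is constant, then $\Phi(U_a)=\Phi(U)$.

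Let $w_a=e^{U_a(\pi)-U(\pi)}$. This is a probability vector on the actions that gives positive weight to the answers. It is therefore enough to prove
$$\Phi(U)\le\sum_aw_a\Phi(U_a).\tag{5}$$
Below, $\mathbb E$ and $\operatorname{Var}$ refer to $a\sim w$.

*Step 2: the log-sum-exp.* For $z\in[0,1]$, let $u(z)$ and $u_a(z)$ be the values of $U$ and $U_a$ at the probability vector $\frac zp\pi_1+\frac{1-z}{1-p}\pi_0$. By homogeneity,
$$H=p^2(1-p)^2u''(p),$$
$$D_1=p\big[u(1)-u(p)-(1-p)u'(p)\big],\qquad D_0=(1-p)\big[u(0)-u(p)+p\,u'(p)\big].$$
The same identities hold for each action. By (3), $u=\log\sum_ae^{u_a}$ on $[0,1]$. Put $Y_a=p(1-p)(u_a'(p)-u'(p))$. Differentiating at $p$ gives
$$\mathbb E[Y_a]=0,\qquad H=\mathbb E[H_a]+\mathbb E[Y_a^2].\tag{6}$$
Evaluating at $z=1$ and using the monotonicity of power means,
$$D_1=p\log\mathbb E\,e^{(D_{1,a}+Y_a)/p}\ \ge\ \log\mathbb E\,e^{D_{1,a}+Y_a}.$$
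In the same way, $D_0\ge\log\mathbb E\,e^{D_{0,a}-Y_a}$. Define
$$\bar D_j=\mathbb E[D_{j,a}],\qquad\gamma_j=D_j-\bar D_j,$$
$$Z_1=D_{1,a}-\bar D_1+Y_a,\qquad Z_0=D_{0,a}-\bar D_0-Y_a .$$
Then $\mathbb E[Z_j]=0$ and $0\le\log\mathbb E\,e^{Z_j}\le\gamma_j\le c$.

*Step 3: the added curvature.* Since $c\ge1$ and $\gamma_j\le c$,
$$\mathbb E\,e^{Z_j/c}\le e^{\gamma_j/c}\le1+(e-1)\gamma_j/c .$$
The function $e^x-1-x$ is nonnegative, and it is at least $x^2/e$ for $x\ge-1$. Hence
$$\mathbb E\big[Z_j^2\,1\{Z_j\ge-c\}\big]\le e(e-1)\,c\gamma_j\le5c\gamma_j .$$
If $Y_a\ge0$, then $Z_1\ge-c$ and $Y_a^2\le2Z_1^2+2(D_{1,a}-\bar D_1)^2$. If $Y_a<0$, the same holds with index $0$. Therefore
$$\mathbb E[Y_a^2]\le\sum_{j=0,1}\big(10c\gamma_j+2\operatorname{Var}(D_{j,a})\big).\tag{7}$$

*Step 4: conclusion.* We have $\mathbb E[g(D_{j,a})]=g(\bar D_j)-2\operatorname{Var}(D_{j,a})$. Since $g'\ge10c$ on $[0,c]$, we also have $g(D_j)\ge g(\bar D_j)+10c\gamma_j$. The right side of (7) is thus at most $\sum_j\big(g(D_j)-\mathbb E[g(D_{j,a})]\big)$. Together with (6), this is (5). ∎

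**Lemma 3 (Duality).** *Let $(P_x)_{x\in\mathcal X}$ be distributions on $\mathcal I$, and let $b:\mathcal X\to\mathbb R$. Suppose that, for every reward $r$ and every prior $\pi$ with full support,*
$$\sum_{x,i}\pi(x)P_x(i)\,r(x,i)\le W(\pi)+\sum_x\pi(x)b(x).\tag{8}$$
*Then some randomized tree has answer distribution $P_x$ and expected price at most $2b(x)$ on every input $x$.*

*Proof.* Consider the pairs $(P',b')$ such that some randomized tree has answer distributions $P'$ and expected prices at most $2b'$. They form a closed convex set, the sum of a polytope and a cone generated by the coordinates of $b'$. If $(P,b)$ is outside it, strict separation gives $\psi$ and $\pi\ge0$ with
$$\sum_{x,i}\psi(x,i)P_x(i)-\sum_x\pi(x)b(x)>\max_T\sum_x\Big(\psi(x,T(x))-\tfrac12\pi(x)\,\mathrm{price}_T(x)\Big).$$
The inequality survives a small perturbation that makes $\pi$ positive. Rescale $\psi$ and $\pi$ so that $|\pi|=1$. Then $r(x,i)=\psi(x,i)/\pi(x)$ contradicts (8). ∎

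## B Proofs for a Single Scale

**Lemma 4 (One Sample).** *Let $x\sim\pi$, and observe a variable whose density $f_x$ depends on $x$ only through a query $a$ of price $c$. Let $\eta=\int(\sqrt{\max_xf_x}-\sqrt{\min_xf_x})^2$, and let $\pi'$ be the posterior. Then*
$$\mathbb E[U(\pi')]\le U(\pi)+40c^2\eta,$$
*and the mutual information between $x$ and the observation is at most $\eta$.*

*Proof.* For $\ell:\mathcal X\to[0,\infty)$, let $B(\ell)=U(\pi\ell)-\langle\nabla U(\pi),\pi\ell\rangle$, with the gradient taken on the support of $\pi$. For an observation $y$, put $\ell_y(x)=f_x(y)$. Homogeneity and Euler's identity give
$$\mathbb E[U(\pi')]-U(\pi)=\int B(\ell_y).$$

Fix $y$, and let $m$ and $M$ be the minimum and maximum of $\ell_y$. We show that $B(\ell_y)\le40c^2(\sqrt M-\sqrt m)^2$. The function $B$ is convex on the box of $[m,M]$-valued functions of $a$. We may therefore replace $\ell_y$ by a vertex $\ell=m+(M-m)1_E$, where $E$ is determined by $a$.

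If $M\ge2m$, subadditivity gives
$$B(\ell)\le(M-m)D_1^U\le c(M-m)\le6c(\sqrt M-\sqrt m)^2.$$

Otherwise $B(\ell)=m\beta(M/m)$, where $\beta(s)=B(1+(s-1)1_E)$ and $\beta(1)=\beta'(1)=0$. For $1\le s\le2$, Lemma 2 gives
$$\beta''(s)=s^{-2}H^U(s\pi_1+\pi_0)\le\frac{14c^2}{s}\le20c^2s^{-3/2}=40c^2\,\frac{d^2}{ds^2}(\sqrt s-1)^2 .$$
Integrating twice proves the bound on $B$, and hence the first claim.

For the second, let $\bar\ell=\sum_x\pi(x)\ell_y(x)$. Bounding relative entropy by $\chi^2$, the mutual information is at most $\int\operatorname{Var}_\pi(\ell_y)/\bar\ell$. The integrand is at most
$$(M-\bar\ell)(\bar\ell-m)/\bar\ell=M+m-\bar\ell-Mm/\bar\ell\le(\sqrt M-\sqrt m)^2.\qquad∎$$

**Proof of Theorem 1.** Take $\mathcal X=\mathcal M$, with the $K$ coordinates as queries, each of price $\Lambda$. Then (2) holds. Fix a reward $r$ and a prior $\pi$ with full support. Draw $\mu\sim\pi$ and run the algorithm, including its random seed in the history. Let $q$ be the marginal distribution of $\hat\imath$, and define $U$ with this $q$.

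Let $\pi^{(t)}$ be the posterior after $t$ samples, and let $S_t=\sum_k\eta_kN_k(t)$. By Lemma 4, $U(\pi^{(t)})-40\Lambda^2S_t$ is a supermartingale up to time $\tau$. Since $U$ is bounded and $S_t$ increases, optional stopping applies. Using $U_i\le U$ and Lemma 1,
$$\mathbb E[r(\mu,\hat\imath)]-\operatorname{Ent}(q)=\mathbb E[U_{\hat\imath}(\pi^{(\tau)})]\le U(\pi)+40\Lambda^2\,\mathbb E[S_\tau]\le W(\pi)+\log2+40\Lambda^2\,\mathbb E[S_\tau].$$
By the chain rule and Lemma 4,
$$I(\mu;\hat\imath)\le\mathbb E[S_\tau].\tag{9}$$
Hence $\operatorname{Ent}(q)\le\mathbb E[S_\tau]+\sum_\mu\pi(\mu)\operatorname{Ent}_\mu(\hat\imath)$. So (8) holds for the answer distributions of the algorithm, with
$$b(\mu)=(40\Lambda^2+1)\,\mathbb E_\mu[S_\tau]+\operatorname{Ent}_\mu(\hat\imath)+\log2 .$$
Lemma 3 gives a tree with these answer distributions and $\Lambda\,\mathbb E_\mu[Q]\le2b(\mu)$ for all $\mu$. Since $\Lambda\ge1$, the theorem follows. ∎

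**Proof of Corollary 1.** Part (a) is Theorem 1 with $\Lambda=2\log(2K)$, combined with (1).

For (b), answer each read by drawing $\lceil8\sigma^2\Delta^{-2}\log(2K/\delta)\rceil$ samples and rounding their average to the nearest possible mean. Stop with an arbitrary answer if the reads become inconsistent with $\mathcal M$. Each read is wrong with probability at most $\delta/K$. Some read is therefore wrong with probability at most $(\delta/K)\mathbb E_\mu[Q]\le\delta$. In that case at most $K$ reads are made, so the expected number of reads is at most $2\mathbb E_\mu[Q]$.

For (c), let $\eta=\kappa^2\Delta^2/(4v)$, and take a $\delta$-correct algorithm with $\sup_\mu\mathbb E_\mu[\tau]=n<\infty$. We may assume that every answer is correct for some model and that $|\mathcal I|\ge2$. Put the uniform prior on one model per answer. With $h$ the binary entropy, (9) and Fano's inequality give
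$$\eta n\ge\log|\mathcal I|-h(1/3)-\tfrac13\log(|\mathcal I|-1)=\Omega(\log|\mathcal I|+1).$$
The additive term in (a) is therefore $O(\eta n)$, and $R_\delta=O(\eta n\log 2K)$. ∎

**Proof of Corollary 2.** Göös & Rubinstein (2018) prove that, for some constant $\epsilon_0>0$, finding an $\epsilon_0$-Nash equilibrium of an $N\times N$ game with payoffs in $[0,1]$ requires $N^{2-o(1)}$ bits of bounded-error randomized communication, when each player knows only their own payoffs.

Let $\epsilon_1=\epsilon_0/4$, and suppose that an algorithm uses at most $n$ expected samples on every game. Given a game, round its payoffs down to multiples of $\epsilon_0/8$, multiply them by $4\epsilon/\epsilon_0$, and run the algorithm on the result. Round each returned strategy to an $\epsilon_0/12$-net of the simplex in total variation, of size $e^{O(N)}$. The algorithm and the two roundings each contribute regret at most $\epsilon_0/4$ in the original game. The result is thus an $\epsilon_0$-equilibrium with probability at least $0.9$.

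The rounded games form a finite model with $\eta_k=O(\epsilon^2)$ and $\log|\mathcal I|=O(N)$. Theorem 1 gives a tree with $O(\epsilon^2n\log N+N)$ expected reads. Stopping it at ten times this bound leaves error at most $0.2$. Each read can be communicated with $O(1)$ bits, so $\epsilon^2n\log N+N\ge N^{2-o(1)}$. ∎

**Proof of Corollary 3.** We may assume that $f$ is not constant. The proof of Theorem 1 uses only Lemma 4 at each step, $\tau<\infty$ almost surely, and $\mathbb E_\mu[S_\tau]<\infty$. It therefore also applies when the algorithm chooses the noise level of each observation, with $S_t$ the sum of the corresponding values of $\eta$.

A query of bias $\gamma$ has $\eta=2(1-\sqrt{1-\gamma^2})\le2\gamma^2$. As in Corollary 1(c), we get a tree with error at most $1/3$ and $O(\mathrm{noisyR}(f)\log 2K)$ expected reads. Truncation and majority voting give the first claim. The second follows from the theorem of Ben-David & Blais (2020) that $\mathrm R(f\circ g)=\Omega(\mathrm{noisyR}(f)\,\mathrm R(g))$ for all partial Boolean functions $f$ and $g$. ∎

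## C Proofs for All Scales

**Proof of Theorem 2(a).** Take a $\delta$-correct interval tree with budget $B$. If $B<4$ it reads nothing, so assume $B\ge4$. To produce $y_{k,j}$, average $\lceil8\cdot4^j\log(2B/\delta)\rceil$ fresh samples of arm $k$ and round to the nearest point of $2^{-j}\mathbb Z\cap[0,1]$. The entry is invalid with probability at most $\delta/B$.

Imagine all entries drawn in advance, and replace the invalid ones by valid ones. This gives a table for $\mu$ that is independent of the tree's randomness. At most $B$ entries are read, so the actual run agrees with the run on this table with probability at least $1-\delta$. It uses $O(B\log(B/\delta))$ samples. ∎

**Proof of Theorem 2(b).** Take a $\delta$-correct algorithm with $\sup_\mu\mathbb E_\mu[\tau]\le n$. Stop it after $\lfloor n/\delta\rfloor$ samples, which makes it $2\delta$-correct. Let $J=\lceil\log_2(\sqrt n/\delta)\rceil$. Let $\mathcal X$ be the finite set of tables for models in $\mathcal M$, restricted to $j\le J$.

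For $y\in\mathcal X$, let $P_y$ be the distribution of the answer when the means are $\lambda_k(y)=y_{k,J}$. These means need not lie in $\mathcal M$. If $y$ is a table for $\mu$, the relative entropy of the run under $\mu$ with respect to the run under $\lambda(y)$ is at most $n4^{-J}/2\le\delta^2/2$. By Pinsker's inequality, $P_y(i^\star(\mu))\ge1-3\delta$.

Give the query $y_{k,j}$ the price $\Lambda2^j$, with $\Lambda=2\log(2K)$. Condition (2) holds because $K\sum_{j\ge1}(2K)^{-2^j}\le1/2$. Fix a reward, and define $U$ with $q$ uniform. For a probability vector $\pi$ with full support, set
$$\|h\|_\pi^2=\nabla^2U(\pi)[\pi h,\pi h].$$
This defines a seminorm that vanishes on constants, with $\|1_E\|_\pi^2=H^U(\pi)$. Suppose that $h$ has oscillation $\omega$ and is determined by queries of total price $c$. Writing $h$ as a constant plus an integral of indicators of its level sets, Lemma 2 gives $\|h\|_\pi\le\sqrt{14}\,c\,\omega$.

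Set $y_{k,0}=1/2$. The increment $y_{k,j}-y_{k,j-1}$ has oscillation at most $6\cdot2^{-j}$, and it is determined at price at most $\frac32\Lambda2^j$. Summing over $j\le J$ gives
$$\|\lambda_k\|_\pi\le9\sqrt{14}\,\Lambda J .$$

A sample of arm $k$ yields the same posterior as observing a Brownian motion with drift $\lambda_k$ for one unit of time. During that observation the posterior satisfies
$$d\pi_t=\pi_t\,(\lambda_k-\langle\pi_t,\lambda_k\rangle)\,d\xi_t,$$
where $\xi$ is the innovation Brownian motion. By Itô's formula, the bounded process $U(\pi_t)$ has drift $\frac12\|\lambda_k\|_{\pi_t}^2\le567\Lambda^2J^2$. As in the proof of Theorem 1, (8) follows with the constant
$$b=567\Lambda^2J^2n/\delta+\log(2|\mathcal I|).$$

Lemma 3 gives a tree with answer distributions $P_y$ and expected price at most $2b$. Since $4^j\le2^J2^j$, its expected cost is at most $2^{J+1}b/\Lambda$. Stop it before its cost exceeds $1/\delta$ times this amount. The result is $4\delta$-correct, and $2^J\le2\sqrt n/\delta$ gives the stated budget. ∎

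**Proof of Theorem 2(c).** Let $\Delta=m^{-1/2}$ and $\theta=\sqrt m\,(1+2\sqrt{\log m})$.

*The problem.* An instance has signs $z\in\{\pm1\}^m$ and a bit $b$, which is the correct answer. The first $m$ arms have means $\frac12+\Delta z_k$. The other arms have means in $\{0,1\}$ and encode a memory of $m^8$ cells, each of $O(\log m)$ bits.

The memory holds nodes $(l,s,w)$ with integer coordinates $0\le l\le m$, $|s|\le l$ and $1\le w\le m^4$. There are at most $4m^6$ nodes. They occupy distinct cells, with the root $(0,0,1)$ in the first cell.

- For $l<m$, the node $(l,s,w)$ stores two addresses. For each $a\in\{\pm1\}$, it points to some node $(l+1,\,s+az_{l+1},\,w')$.
- The node $(m,s,w)$ stores $b$ if $s\ge\theta$, and is blank otherwise.
- Unoccupied cells are blank.

The model $\mathcal M$ consists of all instances of this form. Since $\theta\le m$ for large $m$, the means determine $b$.

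*Upper bound.* Sample each of the first $m$ arms $\lceil100\log m\rceil$ times, and let $a_k$ be the sign of its average minus $\frac12$. For large $m$ we have $\mathbb E\langle a,z\rangle\ge5\sqrt{m\log m}$ and $\theta\le3\sqrt{m\log m}$. By Hoeffding's inequality, $\langle a,z\rangle\ge\theta$ with probability at least $1-m^{-2}$.

Follow the pointers $a_1,\dots,a_m$ from the root, reading each bit with $O(\log m)$ samples. The path ends at a node $(m,\langle a,z\rangle,w)$. This finds $b$ with probability at least $1-1/m$, using $O(m\log^2m)$ samples.

*Lower bound.* Draw $z$, $b$, all the indices $w'$, and the placement of the non-root nodes independently and uniformly. Use the table that is exact on the memory arms. On the first $m$ arms, let it report $\frac12$ whenever $2^{-j}\ge\Delta$, and a nearest grid point otherwise. An entry that depends on $z_k$ then costs more than $m$.

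By averaging, it suffices to consider a deterministic tree with budget $B=m^{3/2}$. Show it a whole cell whenever it reads one of its bits, and show it $z_k$ whenever it reads an entry that depends on $z_k$. It sees at most $B$ cells and at most $\sqrt m$ signs. Call a cell *known* if it is the root or its address has been displayed.

Compare the run with the following *blank game*. Signs are revealed truthfully. Cells that are not known are blank, and so are known cells at depth $m$. Any other known cell, when first read, displays two distinct addresses drawn uniformly from the cells that are neither known nor already read.

Generate the real memory as it is read. The two games can then be coupled to agree until one of three events occurs.

1. A cell that is not known is read and turns out to be occupied. This has probability at most $4m^6B/(m^8-3B-1)=o(1)$.
2. A newly drawn pointer leads to a node whose cell is already known. This has probability at most $2B(2B+1)/m^4=o(1)$.
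3. A known cell at depth $m$ is read, and its path $a$ from the root satisfies $\langle a,z\rangle\ge\theta$.

We bound the third event in the blank game. Given its full transcript, the unread signs are independent and uniform, and the at most $B$ paths are fixed. The signs that were read contribute at most $\sqrt m$ to each inner product. By Hoeffding's inequality, the event has probability at most
$$B\,e^{-(\theta-\sqrt m)^2/(2m)}=m^{-1/2}.$$

The blank game is independent of $b$. The tree is therefore correct with probability at most $\frac12+o(1)$, and $C_{1/3}\ge m^{3/2}$ for large $m$. ∎
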